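# When a sliding block is as good as an RNN in POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A sliding-block controller (SBC) acts on a window of its recent observations and controls. In some Partially Observable Markov Decision Processes (POMDPs) a long enough window matches an optimal Recurrent Neural Network (RNN), and in others no window does. We determine which case occurs for every *lossless* POMDP, that is, one in which perfect memory attains the fully observed value. An optimal SBC exists exactly when a finite combinatorial condition holds. Otherwise the best SBC of block-length $m$ loses $e^{-\Theta(m)}$. The longest block ever needed with $n$ states is $4^{n+o(n)}$. Deciding whether some block-length suffices is NEXP-complete, even when the history determines the state. Without losslessness it is undecidable.

## 1 Introduction

Two common ways of giving memory to an agent are a recurrent network and a window of the recent past. Ouyang [1] compares them on hand-built POMDPs. In two of these, a counter and a parity task, a small RNN does as well as a controller that sees the state. A long enough block also solves the counter, while no finite block solves the parity task.

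This raises a question: **what separates these two situations, and how long can the block have to be?**

It is not enough to check whether the state can be read from the recent past. The window of an SBC contains its own controls. Whenever two controls are equally good, it can choose between them to leave itself a message, and rewrite the message before it leaves the window. It must do this without a clock, and the environment decides when such choices are available.

We answer the question for all lossless POMDPs. Section 4.1 gives a necessary and sufficient condition for an optimal SBC to exist, and shows that the two behaviors above are the only possible ones. Section 4.2 finds the exponential growth rate of the required block-length. Section 4.3 determines the complexity of telling the two behaviors apart.

## 2 Related works

**Finite windows in POMDPs:** Kara and Yüksel [2] and Golowich et al. [3] prove near-optimality of windows under filter stability or observability. Efroni et al. [4] assume that a window of given length determines the state. Ouyang [1] and Kutay et al. [5] give examples where recursive memory beats a window. The use of actions as memory appears in Peshkin et al. [6]. To our knowledge, it was not known whether the existence of an optimal window is decidable, even when the history determines the state.

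**Safety under partial observation:** Optimal control of a lossless POMDP is a safety problem. With unrestricted memory, such problems are solved by tracking the support of the belief and are EXPTIME-complete; see Chatterjee et al. [7]. Our hardness proof adapts the consistency test of Bernstein et al. [8] for decentralized control. Two runs of one forgetful controller replace their two agents.

**Finite-memory machines and local rules:** If the output of a given $N$-state machine is determined by a bounded window of inputs and outputs, a window of length $N(N-1)/2$ suffices [9]. Lemma 4.4 uses the pair argument behind that result. Here, however, the machine is not given and must be designed. Treating periodic stretches separately and placing markers elsewhere goes back to Krieger [10]. Related methods decide the existence of local rules in Salo and Törmä [11] and Balliu et al. [12]. Their rules read inputs on both sides, whereas an SBC reads only the past and also reads its own outputs. Our markers use the color reduction of Cole and Vishkin [13].

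## 3 POMDPs and Sliding-Block Controllers

A POMDP has finite sets of states $\mathcal X$, observations $\mathcal Y$ and controls $\mathcal U$. We write $n=|\mathcal X|$ and $N=2^n$. The initial state $x_0$ is fixed, $y_t\sim\Phi(\cdot|x_t)$, and $x_{t+1}\sim\mathcal P(\cdot|x_t,u_t)$. A policy $\pi$ chooses $u_t$ deterministically from the history $(y_0,u_0,\dots,y_t)$. Its return is
$$V^\pi=\mathbb E\sum_{t\ge0}\gamma^t r(x_t,u_t),\qquad 0<\gamma<1,$$
and $V^*=\sup_\pi V^\pi$.

### 3.1 Lossless POMDPs and belief supports

Let $V^\circ$ and $Q^\circ$ be the optimal value functions of the fully observed MDP. A control $u$ is *good* at $x$ if $Q^\circ(x,u)=V^\circ(x)$. Playing any other control is a *mistake*. Telescoping gives
$$V^\circ(x_0)-V^\pi=\mathbb E\sum_{t\ge0}\gamma^t\big(V^\circ(x_t)-Q^\circ(x_t,u_t)\big).\tag{1}$$

The POMDP is *lossless* if some policy almost surely makes no mistake. By (1), the optimal policies are then exactly the mistake-free ones. Any nonempty sets of good controls can be prescribed, by paying $1$ for these controls and $0$ for the others.

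A POMDP is *history-determined* if $x_t$ is always a function of the history. Such POMDPs are lossless. They include the counter and parity tasks of [1] and correspond to regular decision processes [14]. Any POMDP with finitely many reachable beliefs becomes history-determined when the belief and the current observation are taken as the state.

A *letter* is a pair $a=(u,y)$, and the letter at time $t\ge1$ is $a_t=(u_{t-1},y_t)$. For $K\subseteq\mathcal X$, put
$$K\cdot(u,y)=\{x':\ \mathcal P(x'|x,u)\,\Phi(y|x')>0\text{ for some }x\in K\}.$$
This action extends to words and preserves unions.

Let $\mathcal K\subseteq2^{\mathcal X}$ contain $\{x_0\}$ and be closed under subsets. A control $u$ is *allowed* at $K\in\mathcal K$ if it is good at every state of $K$ and $K\cdot(u,y)\in\mathcal K$ for every $y$. Let $A(K)$ be the set of allowed controls. The family $\mathcal K$ is *safe* if every $A(K)$ is nonempty.

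### 3.2 RNNs vs SBCs

Every lossless POMDP has a safe family: take all subsets of the belief supports that occur under a mistake-free policy. It is then optimal to track the support and play an allowed control. A ReLU network can interpolate any function on a finite set, so an RNN with an $n$-dimensional internal state implements this policy exactly. Matching the best RNN therefore means being optimal.

An SBC of block-length $m$ plays $u_t=\mu(w_t)$, where
$$w_t=(y_{t-m},u_{t-m},\dots,u_{t-1},y_t).$$
For $t<m$, the window $w_t$ is the whole history. The map $\mu$ does not depend on $t$, as in the lower bounds of [1]. We write
$$\varepsilon_m=V^*-\max_\mu V^\mu,\qquad m^*=\inf\{m:\varepsilon_m=0\}\in\mathbb N\cup\{\infty\}.$$

## 4 Theoretical results

### 4.1 A criterion for an optimal block

The criterion concerns situations in which the controller has no choice and so cannot write anything down.

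**Definition 4.1** (Coherent family). *Fix a safe family $\mathcal K$. A letter $(u,y)$ is* forced *at $K$ if $A(K)=\{u\}$. A word is forced from $K$ if each of its letters is forced at the set reached just before it. The family is* coherent *if $K\cup K'\in\mathcal K$ whenever some nonempty word $v$ is forced from both $K$ and $K'$ and satisfies $K\cdot v=K$ and $K'\cdot v=K'$.*

Informally, if two situations can look the same forever while leaving no choice, it must be safe to forget which of them holds.

**Theorem 4.2.** *Consider a lossless POMDP with $n$ states.*

*(a) If it has a coherent family, then $m^*\le4^n e^{O(\sqrt{n\log n})}$, with an absolute implied constant.*

*(b) Otherwise, every SBC of block-length $m$ makes a mistake before time $2^n(m+1)$ with positive probability. Moreover $\varepsilon_m=e^{-\Theta(m)}$, with constants depending on the POMDP.*

We repeatedly use the following property of safe families:
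$$\text{if }K\subseteq J\in\mathcal K\text{ and }v\text{ is forced from }K,\text{ then }v\text{ is forced from }J\text{ and }J\cdot v\in\mathcal K.\tag{2}$$
It follows letter by letter from $\emptyset\ne A(J)\subseteq A(K)$.

We begin with necessity.

**Lemma 4.3** (From an SBC to a coherent family). *If an SBC $\mu$ of block-length $m$ almost surely makes no mistake before time $T=N(m+1)$, then a coherent family exists.*

*Proof.* For a window $w$, let $K_t(w)$ be the set of states $x$ such that $\mathbb P(x_s=x,\ w_s=w)>0$ for some $s\le t$. If $w'$ is the window obtained from $w$ after the letter $(\mu(w),y)$, then
$$K_t(w)\cdot(\mu(w),y)\subseteq K_{t+1}(w').\tag{3}$$

Let $\mathcal K_t$ consist of all subsets of the sets $K_t(w)$. These families increase with $t$ and have between $1$ and $N$ members. Among the times $0,m+1,\dots,N(m+1)$, two consecutive ones therefore give the same family. Write it as $\mathcal K=\mathcal K_t=\mathcal K_{t+m+1}$. By (3),
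$$\mu(w)\in A(K)\qquad\text{whenever }K\subseteq K_s(w)\text{ and }t\le s\le t+m.\tag{4}$$
In particular, $\mathcal K$ is safe.

Let $K,K',v$ be as in Definition 4.1, and let $z$ consist of the first $m+1$ letters of $vvv\cdots$. Start $\mu$ from a window $w$ with $K\subseteq K_t(w)$, and feed it the observations of $z$. By (3), (4) and induction, it plays the controls of $z$, since these are forced. Its final window $w_z$ depends only on $z$, and $K\cdot z\subseteq K_{t+m+1}(w_z)$.

The same holds for $K'$, so $(K\cup K')\cdot z\in\mathcal K$. Completing $z$ to a power of $v$ and applying (2) gives $K\cup K'\in\mathcal K$. □

For sufficiency, fix a coherent family $\mathcal K$. The controller may identify observations that have the same set $\{x:\Phi(y|x)>0\}$. It may also keep $\min(2,|A(K)|)$ allowed controls for each $K$ and discard every control not kept for any $K$. Neither change affects safety, forcing or coherence. We therefore assume that there are at most $2N^2$ letters.

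**Lemma 4.4** (Merging). *If a word $z$ of length $N^2$ is forced from both $K$ and $K'$, then $(K\cup K')\cdot z\in\mathcal K$.*

*Proof.* The pair of sets reached from $(K,K')$ repeats along $z$. By coherence, the union of the repeated pair belongs to $\mathcal K$. Apply (2) to the rest of $z$. □

We now build a controller with an internal state $K_t\in\mathcal K$, and then show that a window determines this state.

A *rule* is a pair of maps $g:\mathcal K\to\mathcal K$ and $f:\mathcal K\to\mathcal U$ with $g(K)\supseteq K$ and $f(K)\in A(K)$. The map $g$ forgets information, and $f$ chooses a control. Given rules $(g_t,f_t)$, the controller is
$$K_0=\{x_0\},\qquad u_t=f_t(g_t(K_t)),\qquad K_{t+1}=g_t(K_t)\cdot a_{t+1}.\tag{5}$$
For any choice of rules we have $x_t\in K_t$, so this controller makes no mistake.

Someone who knows the rules and letters from time $s$ onward, but not $K_s$, can compute the sets of *candidates*
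$$C_s=\mathcal K,\qquad C_{t+1}=\{g_t(K)\cdot a_{t+1}:\ K\in C_t,\ f_t(g_t(K))=u_t\}.$$
Then $K_t\in C_t$, and $|C_t|$ never increases. The next two lemmas give two ways to reach a single candidate.

Let $L$ be the least power of two with $L\ge n(N^2+1)$.

**Lemma 4.5** (Writing the internal state). *The rules at times $s\le t<s+L$ can be chosen as functions of the word $a_{s+1}\cdots a_t$ so that $|C_{s+L}|=1$.*

*Proof.* We describe a stage that reduces $M\ge2$ candidates to at most $h=\lceil M/2\rceil$ within $N^2+1$ steps. At most $n$ stages are needed, after which any fixed rule is used.

In each of the first $N^2$ steps of a stage, $g$ is the identity and $f$ is chosen as follows.

1. Suppose that some control $u$ is the only allowed control of at least $h$ candidates. Let $f$ avoid $u$ wherever possible. If $u_t\ne u$, at most $M-h\le h$ candidates remain and the stage ends. If $u_t=u$, the new letter was forced at every surviving candidate.

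2. Otherwise, first assign to their control all candidates that have only one allowed control. Then assign the others, one at a time, to an allowed control that has fewer than $h$ candidates so far. This is possible because two controls with $h$ candidates each would already account for at least $M$ candidates. Whatever is played, at most $h$ candidates remain and the stage ends.

If the stage has not ended after $N^2$ steps, all survivors have followed the same forced word. By Lemma 4.4, the union of any two current candidates belongs to $\mathcal K$. Group them in pairs, with at most one left over, and in the last step let $g$ send each to the union of its pair. At most $h$ candidates remain. □

Lemma 4.5 needs a starting time that can be recognized from the window. Inside a long periodic stretch of letters there may be no suitable one, so we need a second procedure.

Let $D$ be the largest number of distinct powers, including the zeroth, of a binary relation on $n$ points. These powers are periodic from exponent $(n-1)^2+1$ on. Their period is the least common multiple of some positive integers with sum at most $n$ [15]. Landau's bound on such multiples [16] gives
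$$D\le e^{O(\sqrt{n\log n})}.$$

For a nonempty word $v$, call $K\in\mathcal K$ *$v$-recurrent* if some power $v^j$, $j\ge1$, is forced from $K$ and fixes $K$. By coherence applied to a common power, and by (2), the union of two $v$-recurrent sets is $v$-recurrent. So if such sets exist, there is a largest one, $Z(v)$.

The *rule of $v$* is defined as follows. The map $g$ sends each $v$-recurrent set to $Z(v)$ and fixes all other sets. The map $f$ avoids the first control of $v$ wherever possible.

**Lemma 4.6** (Periodic stretches). *Let $|v|=p$. Suppose that $a_{s+1}\cdots a_{s+Dp+1}$ is a prefix of $vvv\cdots$. Suppose also that the rule at time $s+i$, for $0\le i\le Dp$, is that of the left rotation $v^{(i)}$ of $v$ by $i$ places. Then $|C_{s+Dp+1}|=1$.*

*Proof.* Follow a candidate $K\in C_s$ that survives to the end. At every step it plays the control that $f$ tries to avoid. Each letter is therefore forced at the set from which it is played.

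If the candidate is $v^{(i)}$-recurrent at time $s+i$, it is replaced by $Z(v^{(i)})$, and its successor is $v^{(i+1)}$-recurrent. So recurrence persists once it occurs.

Suppose that it never occurs up to time $s+Dp$. Then $g$ never changes the candidate, and $v^D$ is forced from $K$. The word $v$ acts as a binary relation on $\mathcal X$, so two of the sets $K\cdot v^j$, $0\le j\le D$, coincide. That set is $v$-recurrent, a contradiction.

Hence at time $s+Dp$ every surviving candidate is replaced by the same set $Z(v)$. □

It remains to choose between the two procedures using only the window. Extend the letters to times $t\le0$ by a fixed letter. Call $t$ *periodic* if the $2L$ letters ending at $t$ have a period smaller than $L$.

**Lemma 4.7** (Markers). *There are an integer $R$ with $2L\le R=O(nL)$ and a way of marking times, based only on the last $R$ letters, such that for every sequence of letters:*

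1. *distinct marked times are at least $L$ apart;*
2. *if $t$ is not periodic, some time in $[t,t+R]$ is marked.*

The proof is in Appendix A.1.

*Proof of Theorem 4.2.* (a) Run the controller (5) with the following rule at time $t$.

- If some time $s\in(t-L,t]$ is marked, follow Lemma 4.5 started at $s$.
- Otherwise, if $t$ is periodic with least period $p$, use the rule of the word formed by the last $p$ letters.
- Otherwise, use a fixed rule.

This rule is a function of the last $R+L$ letters. Put $m=2R+(D+4)L$. Take $t\ge m$ and let $s=t-R-(D+3)L$. The window $w_t$ determines the marks and rules at all times in $[s,t]$. We claim that it also determines $K_t$.

If some time in $[s,t-L]$ is marked, the procedure of Lemma 4.5 runs from that time without interruption. This identifies the internal state, and (5) then gives $K_t$.

Otherwise, Lemma 4.7 shows that every time in $[s,s+(D+2)L]$ is periodic. The blocks of length $2L$ at two consecutive such times overlap in $2L-1$ letters and have least periods $p,p'<L$. By the Fine–Wilf theorem, a word of length at least $p+p'$ with periods $p$ and $p'$ has period $\gcd(p,p')$. The overlap contains a full period of each block, so both blocks have this period, and $p=p'$.

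Thus the letters keep one period $p$ throughout this interval, and the periodic rule is used from time $s+L$ to its end. Lemma 4.6, started at $s+L$, identifies the internal state. Again (5) gives $K_t$.

So $u_t$ is a fixed function of $w_t$ for $t\ge m$. For $t<m$ the window is the whole history. The controller is therefore a mistake-free SBC, and
$$m=O\big((n+D)L\big)\le4^ne^{O(\sqrt{n\log n})}.$$

(b) The first assertion follows from Lemma 4.3. Let $\rho$ be the least positive entry of $\mathcal P$ and $\Phi$, and let $\Delta$ be the least positive value of $V^\circ(x)-Q^\circ(x,u)$. A possible trajectory ending before time $T=N(m+1)$ has probability at least $\rho^{2T}$. On the other hand, an SBC can copy an optimal policy for the first $m$ steps. Together with (1), this gives
$$\Delta(\gamma\rho^2)^{N(m+1)}\le\varepsilon_m\le\frac{\max r-\min r}{1-\gamma}\,\gamma^m.\qquad\square$$

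### 4.2 The longest block ever needed

There are only $2^n$ belief supports, so the base $4$ in Theorem 4.2 might look like an artifact of the proof. We show that it is exact. Let $m_{\max}(n)$ be the largest finite value of $m^*$ among lossless POMDPs with at most $n$ states.

**Theorem 4.8.** $m_{\max}(n)=4^{n+o(n)}$.

The construction stores a counter in a *pair* of belief supports that the window cannot tell apart until the counter overflows.

Fix $k\ge1$ and a positive multiple $b$ of $4$. Let $(S_y^0,S_y^1)$, $y\in\{0,\dots,B-1\}$, list the ordered pairs of subsets of $[b]=\{1,\dots,b\}$ whose four Venn regions all have size $b/4$. The number $B$ is the largest of at most $(b+1)^3$ multinomial coefficients with sum $4^b$, so
$$B\ge4^b/(b+1)^3.$$
Read the indices $y$ modulo $B$. Choose permutations $\psi_y$ of $[b]$ with $\psi_y(S_y^\sigma)=S_{y+1}^\sigma$ for both $\sigma=0$ and $\sigma=1$.

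**Definition 4.9** (Description of the POMDP). There are $k(b+2)+B+6$ states:

- the states $x_0,\alpha_0,\alpha_1$ and an absorbing state $\bot$, which display their names and at which every control is good;
- echo states $e_y$, for $0\le y<B$, which display $y$;
- side states $s_0,s_1$, pointer states $p_{j,c}$ and data states $d_{j,i}$, for $j\in[k]$, $c\in\{0,1\}$ and $i\in[b]$, which display a uniformly random $y$.

From $x_0$ the system moves to $\alpha_\sigma$, where $\sigma$ is a fair bit. It then moves to a uniformly random element of
$$\{s_\sigma,p_{1,1}\}\cup\{e_y:0\le y<B\}\cup\{d_{j,i}:j\in[k],\ i\in S_0^\sigma\}.$$

Call the triple $(j,c,y)=(k,1,B-1)$ *terminal*. There are two kinds of controls.

- $\mathrm{step}(j,c,y)$ exists for every nonterminal triple. It is good at $e_y$, at $p_{j,c}$, and at all side and data states. It sends $e_y$ to a uniformly random echo state. It sends $p_{j,c}$ to $p_{1,1}$ if $j=k$, and otherwise to $p_{j+1,c'}$, where $c'=1$ exactly when $c=1$ and $y=B-1$. If $c=1$, it sends $d_{j,i}$ to $d_{j,\psi_y(i)}$. It fixes all remaining side and data states.

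- $\mathrm{stop}(j,c,y,\sigma,T)$, where $T\subseteq[b]$ and $|T|=b/2$, exists if $T\ne S_y^\sigma$ or the triple is terminal. It is good at $e_y$, $p_{j,c}$ and $s_\sigma$, at $d_{j,i}$ for $i\in T$, and at all $d_{j',i}$ with $j'\ne j$. It leads to $\bot$.

In all other cases a control is a mistake and leads to $\bot$.

From time $2$ until a stop, mistake-free play has the following properties.

1. Every observation $y$ is possible. After it, the belief support is
$$\{s_\sigma,\ p_{j,c},\ e_y\}\cup\{d_{j',i}:j'\in[k],\ i\in T_{j'}\}$$
for some sets $T_1,\dots,T_k$ of size $b/2$.

2. The only controls good on this whole support are $\mathrm{step}(j,c,y)$ and $\mathrm{stop}(j,c,y,\sigma,T_j)$, whenever they exist. At least one of them exists, so the POMDP is lossless.

A *round* is one pass of the pointer through $j=1,\dots,k$. Its observations display a number in base $B$, least significant digit first. We say that the data *encode* $q$ if $T_j=S^\sigma_{q_j}$ for each digit $q_j$ of $q$. If the data encode $q<B^k-1$ and a round displays $q$, then only step controls are mistake-free in that round, and afterwards the data encode $q+1$.

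**Lemma 4.10** (A long block is necessary). $m^*\ge kB^k$.

*Proof.* Let the rounds display $0,1,\dots,B^k-1$. A mistake-free policy must step until the terminal triple occurs at time $kB^k+1$. It must then play a stop control that names $\sigma$. From $y_2$ up to that decision, the histories for $\sigma=0$ and $\sigma=1$ agree. If $m<kB^k$, their final windows coincide, so one of them leads to a mistake. □

**Lemma 4.11** (A finite block is sufficient). $m^*\le k(B^k+2)$.

*Proof.* Consider the policy that stops as soon as Property 2 permits it. We show that its control is determined by a window of the stated length. This is clear at the states that display their names.

Elsewhere, the preceding step control determines $(j,c)$, which is $(1,1)$ just after $\alpha_\sigma$. In the first round $T_j=S_0^\sigma$. In later rounds, if $\mathrm{step}(j,c',y')$ was played $k$ steps earlier, then $T_j=S^\sigma_{y'+c'}$, since otherwise the policy would have stopped at that time. It remains to find $\sigma$.

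If the window contains $\alpha_\sigma$, we are done. Otherwise it contains $B^k+1$ consecutive complete rounds. Two consecutive ones must display numbers $q$ and $q'\ne q+1$. After the first of these, the data encode $q+1$. At some position, the digit $y$ of $q+1$ differs from the digit $y'$ of $q'$. The policy did not stop there, so $S_y^\sigma=S_{y'}^\sigma$. The pairs indexed by $y$ and $y'$ are distinct, so this equality holds for only one value of $\sigma$. □

*Proof of Theorem 4.8.* The upper bound follows from Theorem 4.2. For fixed $b$, take $k=\lfloor(n-B-6)/(b+2)\rfloor$. Lemmas 4.10 and 4.11 give
$$\liminf_{n\to\infty}m_{\max}(n)^{1/n}\ge B^{1/(b+2)}.$$
The right side tends to $4$ as $b\to\infty$. □

### 4.3 Deciding whether a finite block suffices

In a history-determined POMDP, an optimal finite-state controller is found in polynomial time by solving the MDP. Deciding whether an SBC can match it is provably much harder.

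**Theorem 4.12.** *Deciding whether a POMDP with rational data is lossless with $m^*<\infty$ is NEXP-complete. It remains NEXP-hard for history-determined POMDPs with rewards in $\{0,1\}$ and $\gamma=1/2$.*

We reduce from the following NEXP-complete problem [8, 17]. The input is a set of tiles, horizontal and vertical compatibility relations, a tile $\theta_0$, and $k\ge1$ in unary. The question is whether the $2^k\times2^k$ square has a compatible tiling with $\theta_0$ at the origin. We write a cell as $2k$ bits, with each coordinate given least significant bit first.

**Definition 4.13** (Description of the POMDP). The process has the following stages. Unless stated otherwise, the only good control is *pass*. A mistake leads to an observed absorbing state, as does the end of the last stage.

1. A random index $i\in[2k]$ is displayed.
2. Blanks are displayed for a geometrically distributed positive number of steps.
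3. The bits of a random cell $z$ are displayed one at a time, with their positions.
4. At a prompt, the controller names a tile $\theta$. Every tile is good, except that only $\theta_0$ is good if $z$ is the origin.
5. A random direction from $z$ to a neighboring cell of the square is displayed. Let $z^-$ and $z^+$ be the two cells, in increasing order along their axis.
6. There is a geometrically distributed positive number of rounds. Each displays $(\text{axis},j)$ for $j=1,\dots,2k$, and the controller answers each time with a pair of bits. For $j\ne i$ every pair is good. For $j=i$ only $(z_i^-,z_i^+)$ is good.
7. At a final prompt, the controller names a pair $(\theta^-,\theta^+)$, whose entries are tiles or a symbol $*$. The pair is good if the entry corresponding to $z$ is $\theta$, and the pair either contains $*$ or is compatible along the axis.

This POMDP has the following properties.

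1. Every state has a good control, so the good controls can be prescribed by rewards in $\{0,1\}$.

2. It has polynomially many states, because it need not store $z$. It stores the stage, the position, the displayed symbol, $i$, $z_i$, $\theta$, the direction and a constant number of flags. The flags record whether the bits read so far in each coordinate are all zeros or all ones. They record the same for the bits below position $i$ in its coordinate. These data determine which neighbors exist and what their $i$-th bits are.

3. Every random choice is displayed, so it is history-determined.

**Lemma 4.14** (Optimal SBCs and tilings). *This POMDP has an optimal SBC if and only if the square has a tiling.*

*Proof.* Given a tiling $\theta(\cdot)$, use block-length $4k+2$. In stage 4, name $\theta(z)$. During the first round of stage 6, the cell and the direction are still in the window, so answer $(z_j^-,z_j^+)$ at every position $j$. In later rounds, repeat the control played $2k$ steps earlier. In stage 7, read $z^-$ and $z^+$ from the last round and name their tiles. No mistake is made.

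Conversely, take an optimal SBC of block-length $m$, and consider runs with $m+1$ blanks. At the last blank its window does not depend on $i$. The possible later observations do not depend on $i$ either. Its later controls are thus functions of these observations alone, and they must be good for every $i$.

In particular, the tile named in stage 4 is a function $\theta(z)$, equal to $\theta_0$ at the origin. Also, the answer in stage 6 is $(z_j^-,z_j^+)$ at *every* position $j$.

Take adjacent cells $z^-,z^+$. Compare the run with $z=z^-$ and the run with $z=z^+$, each directed toward the other cell and having $m+1$ rounds. Their windows at the final prompt coincide. The common answer is good in both runs, so it equals $(\theta(z^-),\theta(z^+))$ and is compatible. Hence $\theta(\cdot)$ is a tiling. □

*Proof of Theorem 4.12.* Lemma 4.14 gives hardness. For membership, note that a safe family implies losslessness. By Theorem 4.2, the property in question is therefore equivalent to the existence of a coherent family.

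Compute the good controls by linear programming, guess $\mathcal K$, and check that it is a safe family. Form the graph on pairs $(K,K')$ whose edges follow the letters forced at both sets. Coherence says that every pair lying on a cycle has its union in $\mathcal K$. All these checks take exponential time. □

The last result shows that some restriction such as losslessness is needed.

**Proposition 4.15.** *For general POMDPs with rational data, it is undecidable whether $m^*<\infty$.*

*Proof.* It is undecidable whether a rational probabilistic automaton accepts some word with probability greater than $1/2$ [18]. Given an automaton, build a POMDP whose dynamics ignore the controls. It displays a fair bit $\sigma$, then a geometric number of blanks, then a random word, and then a prompt. Every word has positive probability, and a hidden copy of the automaton reads the word. After the prompt all rewards are zero.

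The controller may pass, for reward $0$, or bet on a bit. A bet pays $1$ if it is made at the prompt, names $\sigma$, and the automaton is in an accepting state. Any other bet up to the prompt pays $-1$.

If no word is accepted with probability above $1/2$, always passing is optimal. Otherwise, an optimal policy must pass before the prompt and bet on $\sigma$ after such a word. After $m+1$ blanks, an SBC of block-length $m$ that has passed has the same window for both values of $\sigma$. So no SBC is optimal. □

## 5 Examples

**The counter of [1, Section 4.1].** The optimal controls repeat the word $R\cdots RL$, whose rotations are distinct. Hence two different singletons share no forced cycle. The singletons together with $\emptyset$ form a coherent family, and a finite block is optimal.

**The parity task of [1, Section 4.3], with discounting.** Two states look alike and alternate under their only good control. They exit to two states that look alike and require different controls. Every safe family contains the two alternating singletons, and the same forced word of length two fixes both. Their union belongs to no safe family. Theorem 4.2(b) applies, in agreement with the exponential loss computed in [1].

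**Duplicated controls.** Take any lossless POMDP and add an identical copy of each control. The optimal return is unchanged, but no letter is forced any more. Every safe family is then coherent, so a finite block is optimal. In the parity task, block-length one suffices: the controller alternates between the two copies of the waiting control.

## 6 Conclusion

In a lossless POMDP, an RNN beats every SBC exactly when every safe family contains two sets that share a forced cycle and cannot be merged. Otherwise a block of length $4^{n+o(n)}$ is optimal, and the base $4$ cannot be lowered. Since the good controls can be prescribed freely, the criterion, the length bound and the NEXP-completeness also apply to almost-sure safety with bounded recall.

We have not determined the subexponential factor in $m_{\max}(n)$ or the exact decay rate of $\varepsilon_m$. The results concern what controllers can represent, and they leave open whether training finds SBCs that use their controls as memory.

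## A Appendix

### A.1 Proof of Lemma 4.7

Consider a two-sided sequence of letters. Let $I_0$ be the set of nonperiodic times. Label each by the block of $2L$ letters ending there, written with $\ell=2L(2n+1)$ bits. Two elements of $I_0$ at distance less than $L$ have different labels, since equal blocks would have that distance as a period.

For $i=1,\dots,\log_2L$, we construct $I_i\subseteq I_{i-1}$ whose elements are at least $2^i$ apart. Join two elements of $I_{i-1}$ if their distance is less than $2^i$. Each element has at most one neighbor on each side, and the labels color this graph properly.

Recolor each element by the first position at which its color differs from that of its left neighbor, together with its own bit at that position. If it has no left neighbor, use the first position. The new coloring is proper, because two neighbors that choose the same position have different bits there. Doing this twice leaves $\kappa=O(\log\ell)=O(n)$ colors.

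Go through the colors in order, adding an element to $I_i$ if none of its neighbors has been added. The result is a maximal independent set. Its elements are at least $2^i$ apart, and each element of $I_{i-1}$ is at distance less than $2^i$ from it. Membership in $I_i$ depends only on $I_{i-1}$ and the labels within distance $(\kappa+2)2^i$.

Let $I$ be the final set and put $\Lambda=2L(\kappa+2)$. The elements of $I$ are at least $L$ apart. Summing over the levels, every nonperiodic time is at distance less than $2L$ from $I$, and membership of $t$ in $I$ depends only on the letters in $(t-\Lambda-2L,\ t+\Lambda]$.

Mark $t$ if $t-\Lambda-2L\in I$, and put $R=2\Lambda+4L$. The mark depends only on the last $R$ letters, both required properties hold, and $R=O(nL)$. □
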